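\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}

\theoremstyle{plain}
\newtheorem{assum}{Assumption}
\newtheorem{rmk}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\matr}[1]{\begin{bmatrix}#1\end{bmatrix}}

\begin{document}

\title{A universal plug-and-play periodic controller for uniformly stabilizable linear microgrids with bounded parameters}
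\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear models of Islanded microGrids (ImGs) with meshed topology, dynamic lines, buses without generation, and unknown loads that may be non-passive or unstable. Parameters and bus degrees are bounded, while the number of buses is not. We prove that one linear periodic controller, designed with no network model and run at each Distributed Generation Unit (DGU) with no communication links, stabilizes every such ImG whose Hautus margin is above a given positive threshold. Decay rate and gain do not depend on the size. Some such threshold is necessary for a uniform gain, even under centralized linear control. For disturbances acting at the DGUs with a given rapidly decaying spectrum, the same controller brings the quadratic cost per DGU within any prescribed tolerance of the centralized time-invariant optimum. If loads at buses without generation are $dq$-symmetric, a plug-in requires no retuning. Otherwise a bounded number of DGUs update an integer label. Time variation is essential: on a family of ImGs covered by the theorem, all stabilizing decentralized time-invariant controllers have gain at least $6(3/2)^N$ with $N$ DGUs. The main theorem is an existence result. It assumes ideal converters and a common clock, and gives no numerical bound on controller order or carrier frequency.
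\end{abstract}

\section{Introduction}

In an Islanded microGrid (ImG) there is no main grid to impose voltage and frequency, and this task falls to the Distributed Generation Units (DGUs). Since units come and go, it is desirable that their controllers be decentralized twice: they should run without communication links, and they should be designed without a model of the whole network.

Riverso, Sarzo and Ferrari-Trecate \cite{Riverso} showed that both requirements can be combined with a stability analysis on meshed networks. In their Plug-and-Play (PnP) scheme, a controller is computed from the parameters of one DGU and its lines, neighbours are retuned after a plug-in, and the plug-in is refused if a local design problem is infeasible. Every bus has a DGU, lines are quasi-stationary, and loads are exogenous currents. Tucci and Ferrari-Trecate \cite{Tucci} removed retuning and refusals for this model. Dynamic lines and voltage-dependent loads have been treated through passivity \cite{Strehle,Watson}, dynamic multipliers \cite{Gorbunov}, and frequency-domain quadratic constraints, including some unstable subsystems \cite{Hallinan}. These are sufficient conditions, and the loads have to satisfy them too. They leave a basic question unanswered: what does PnP control give up, compared with a central controller that knows the entire model and receives all measurements?

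In this paper we show that, for linear ImGs with bounded parameters and bus degrees, it gives up neither uniform stabilizability nor more than an arbitrarily small amount of quadratic performance. Consider any set of such ImGs, of unbounded size, that can be stabilized with a uniform gain by centralized linear controllers, one for each ImG. Then a single periodic PnP controller stabilizes all of them with a uniform, though larger, gain. It is also nearly optimal on each of them, when disturbances act at the DGUs and share a given rapidly decaying spectrum (Theorem~\ref{thm:main} and Corollary~\ref{cor:equiv}). A DGU needs its own parameters, a few design constants, and the clock that already defines the $dq$ frame in \cite{Riverso}. If some bus without generation has a load that is not $dq$-symmetric, each DGU also needs an integer label different from those of nearby units. With time-invariant decentralized controllers the statement is false by a factor exponential in the size, even if they are designed centrally (Theorem~\ref{thm:lti}).

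The controller uses the network as its own model. By injecting small high-frequency carriers and demodulating their own measurements, the DGUs jointly multiply a signal by a Markov parameter of the ImG, although none of them knows this matrix. The reciprocity of the lines makes transposes available as well. We prove that one fixed noncommutative polynomial in these matrices, with scalar filters as coefficients, is a nearly optimal controller for all admissible ImGs of all sizes.

Several ideas come from earlier work. Periodic feedback can remove decentralized fixed modes \cite{Anderson} and enlarge gain margins \cite{KPT}. The closest results are those of Miller \cite{Miller}, who obtained near-optimal centralized control of a compact set of plants of bounded order by probing for polynomials in the Markov parameters, and of Miller and Davison \cite{MillerDavison}, who recovered centralized performance for one known plant by decentralized periodic control (see also \cite{Ranganathan}). We borrow their idea of probing. In those works the controller and its bounds depend on the dimension of the plant, which is what PnP design must avoid. Reciprocity gives access to the adjoint in the iterative learning scheme of \cite{Taghavian}, and yields structured optimal controllers for passive networks \cite{Pates}. Riccati equations in algebras of structured operators appear in \cite{Motee}. Size-independent near-optimality is known for distributed controllers that use a model and communication links \cite{ZhouMatias}. Signal injection on power lines has been used for load sharing \cite{Tuladhar}. To our knowledge, no earlier design covers all uniformly stabilizable ImGs, or approaches centralized performance uniformly in the size with neither a model nor links.

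Section~\ref{sec:model} introduces the model and its stabilizability margin. Section~\ref{sec:pnp} states and proves the main theorem and describes PnP operations. Section~\ref{sec:scenario} gives the lower bound for time-invariant control, and Section~\ref{sec:concl} concludes.

\section{Microgrid model}
\label{sec:model}

\subsection{Model with dynamic lines and loads}

An ImG is a finite simple graph, whose nodes are buses and whose edges are RL lines. The neighbours of bus $i$ form the set $\NN_i$. The buses in a set $\DD$, with $|\DD|=N\ge1$, host a DGU, and the others are called \emph{load buses}. Let $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. In a common $dq$ frame rotating at speed $\omega_0>0$,
\begin{subequations}\label{eq:model}
\begin{align}
C_{ti}\dot V_i&=\omega_0C_{ti}JV_i+k_iI_{ti}+\textstyle\sum_{j\in\NN_i}I_{ij}-I_{Li},\\
L_{ij}\dot I_{ij}&=(\omega_0L_{ij}J-R_{ij}I)I_{ij}+V_j-V_i,\\
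\dot\xi_i&=A_{Li}\xi_i+B_{Li}V_i,\qquad I_{Li}=C_{Li}\xi_i+D_{Li}V_i,\\
L_{ti}\dot I_{ti}&=(\omega_0L_{ti}J-R_{ti}I)I_{ti}-k_iV_i+u_i,&&i\in\DD,\\
\dot v_i&=V_{\mathrm{ref},i}-V_i,&&i\in\DD.\label{eq:int}
\end{align}
\end{subequations}
Here $V_i$ is the bus voltage, $I_{ij}=-I_{ji}$ is the line current (one state vector per line), $I_{ti}$ is the filter current, $u_i$ is the converter voltage and $v_i$ is the state of an integrator. All belong to $\Rset^2$. The term $k_iI_{ti}$ is absent at load buses. The load state $\xi_i$ has any finite dimension, possibly zero. This is the model of \cite{Riverso} before the quasi-stationary approximation, with load buses and load dynamics added. Regulating $V_i$ to a constant fixes both its amplitude and its frequency.

\begin{assum}\label{ass:bounds}
For a fixed integer $a\ge2$, every bus has at most $a$ neighbours, $C_{ti},L_{ti},k_i,L_{ij}\in[1/a,a]$, $R_{ti},R_{ij}\in[0,a]$, and $A_{Li},B_{Li},C_{Li},D_{Li}$ have spectral norm at most $a$.
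\end{assum}

Loads need not be passive or stable. They can be linearizations of constant-power loads or of converters with their own regulators. A load is \emph{$dq$-symmetric} if its admittance $D_{Li}+C_{Li}(sI-A_{Li})^{-1}B_{Li}$ commutes with $J$. Every balanced linear time-invariant three-phase load, passive or not, has this property.

Collecting all states in $x$, we write
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu+w,\qquad y=Cx+n,
\end{equation}
where $Cx\in\Rset^{6N}$ stacks $(V_i,I_{ti},v_i)$ for $i\in\DD$. The signal $n$ is measurement noise. The signal $w$ is a disturbance on all states, and its components in \eqref{eq:int} are the references. By Assumption~\ref{ass:bounds}, $\|A\|$ and $\|B\|$ are bounded in terms of $a$ and $\omega_0$, and $\|C\|=1$.

\subsection{Stabilizability margin}

\begin{defn}
The \emph{Hautus margin} of an ImG is
\[
\mu=\inf_{\re s\ge0}\min\left\{\sigma_{\min}\matr{sI-A&B},\ \sigma_{\min}\matr{sI-A\\ C}\right\}.
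\]
The \emph{gain} $\Gamma$ of a closed loop is its $L^2$ gain from $(w,n)$ to $(x,u)$, with zero initial state.
\end{defn}

\begin{prop}\label{prop:necessary}
Every linear causal controller from $y$ to $u$, centralized or not and time-varying or not, has $\Gamma\ge1/\mu$.
\end{prop}

\begin{proof}
Assume $\Gamma<\infty$. By linearity we may use complex signals, and by continuity it is enough to consider $\re s>0$. Let $\lambda$ be a unit vector.

Put $m=|\lambda^*[sI-A\ \ B]|$ and apply $w=\lambda e^{-\bar st}$, $n=0$. The Laplace transforms at $s$ satisfy $(sI-A)\hat x-B\hat u=\lambda/(2\re s)$. The Cauchy--Schwarz inequality gives $|(\hat x,\hat u)|\le\Gamma/(2\re s)$. Hence $1\le m\Gamma$.

Next put $m=|((sI-A)\lambda,C\lambda)|$. The pair $x=(e^{st}-1)\lambda$, $u=0$ is the response to $w=\dot x-Ax$, $n=-Cx$, because $y=0$. Comparing norms on $[0,T]$ and letting $T\to\infty$ gives $1\le m\Gamma$.
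\end{proof}

The margin can often be bounded from below by inspection. Let $A_0$ be the principal submatrix of $A$ on the unmeasured states. It describes the network with all DGU buses short-circuited.

\begin{prop}\label{prop:sufficient}
Let Assumption~\ref{ass:bounds} hold. If $\|(sI-A_0)^{-1}\|\le\kappa$ at a point $s$, both singular values in the definition of $\mu$ are bounded below at $s$ by a positive constant depending only on $a,\omega_0,\kappa$.
\end{prop}

\begin{proof}
For $|s|\ge\|A\|+1$ they are at least $1$, so let $|s|<\|A\|+1$. We write $O(m)$ for a vector whose norm is at most a constant times $m$. If $(sI-A)x=O(m)$ and $Cx=O(m)$, the unmeasured part $x_0$ satisfies $(sI-A_0)x_0=O(m)$. Thus $x=O(m)$.

Now let $\lambda^*(sI-A)=O(m)$ and $\lambda^*B=O(m)$. Split $\lambda$ into the measured parts $\lambda_V,\lambda_I,\lambda_v$ and the remainder $\lambda_0$. The second relation gives $\lambda_I=O(m)$. In the first, the columns of the filter currents give $\lambda_V=O(m)$. The columns of the unmeasured states then give $\lambda_0^*(sI-A_0)=O(m)$, so $\lambda_0=O(m)$. Finally, the columns of the DGU voltages give $\lambda_v=O(m)$.
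\end{proof}

\begin{rmk}\label{rmk:source}
Suppose that every bus has a DGU, as in \cite{Riverso}, that $R_{ij}\ge1/a$, and that loads are static, of either sign. Then $A_0$ consists of decoupled lines and $\kappa=a^2$ works for all $\re s\ge0$. All these ImGs therefore share a positive lower bound on $\mu$. In general, $\mu>0$ requires neither $A$ nor $A_0$ to be stable.
\end{rmk}

\section{Plug-and-Play periodic voltage control}
\label{sec:pnp}

\subsection{Control scheme and main result}

DGU $i$ knows $\theta_i=(R_{ti},L_{ti},C_{ti},k_i)$, the time $t$ and, when needed, a label $p_i$. Its controller maps $y_i$ to $u_i$.

\begin{defn}
An \emph{$r$-labelling} assigns to each DGU a number $p_i\in\{1,\dots,a^{r+1}\}$ so that distinct DGUs at graph distance at most $r$ have different labels.
\end{defn}

A ball of radius $r$ contains fewer than $a^{r+1}$ buses, so labels can be chosen greedily.

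To measure performance, fix an even probability density $\Phi$ on $\Rset$ whose moments are all finite, for instance any one with bounded support. Let $w=C^Td$, so that disturbances act at the DGUs, and let $z=(Cx,u)$. For an exponentially stable closed loop, periodic or time-invariant, denote by $z_{\omega,l}$ the steady-state response to $(d,n)=e^{\jj\omega t}\mathbf e_l$, where $\mathbf e_l$ is a coordinate vector of $\Rset^{12N}$. Set
\begin{equation}\label{eq:cost}
\JJ=\frac1N\sum_{l=1}^{12N}\int_\Rset\|z_{\omega,l}\|_{\mathrm{rms}}^2\,\Phi(\omega)\,d\omega .
\end{equation}
This is the time-averaged variance of $z$ per DGU when the components of $(d,n)$ are uncorrelated stationary processes with spectrum $\Phi$. We denote by $\JJ^*$ the infimum of $\JJ$ over all centralized Linear Time-Invariant (LTI) controllers that stabilize the given ImG.

\begin{thm}\label{thm:main}
Fix $a$, $\omega_0$, $\Phi$ and $\mu_0,\varepsilon>0$. There exist an integer $r$, an integer multiple $\Omega$ of $\omega_0$, constants $c_0,\alpha>0$, and a linear controller $\CC(\theta,p)$ of fixed finite order and period $2\pi/\Omega$, with the following property. Take any ImG satisfying Assumption~\ref{ass:bounds} and $\mu\ge\mu_0$, take any $r$-labelling, and equip each DGU $i$ with $\CC(\theta_i,p_i)$. Then:
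\begin{enumerate}[(i)]
\item the closed-loop transition matrix from $t_0$ to $t\ge t_0$ has norm at most $c_0e^{-\alpha(t-t_0)}$, and $\Gamma\le c_0$;
\item $\JJ\le\JJ^*+\varepsilon$;
\item for constant $w$ and $n=0$, the vector of DGU voltages converges to a periodic signal whose mean is $V_{\mathrm{ref}}$ and whose rms deviation from $V_{\mathrm{ref}}$ is at most $\varepsilon|w|$.
\end{enumerate}
If one considers only ImGs whose loads at load buses are $dq$-symmetric, $\CC$ can be chosen independent of the label.
\end{thm}

Together with Proposition~\ref{prop:necessary}, this characterizes what PnP control can stabilize uniformly.

\begin{cor}\label{cor:equiv}
For any set of ImGs satisfying Assumption~\ref{ass:bounds} with common $a$ and $\omega_0$, the following are equivalent.
\begin{enumerate}[(a)]
\item Each ImG has a centralized linear controller, and the resulting gains are uniformly bounded.
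\item The margins $\mu$ are bounded away from zero.
\item For some $r$, one periodic controller $\CC(\theta,p)$ stabilizes all the ImGs, under every $r$-labelling, with uniform gain and decay rate.
\end{enumerate}
\end{cor}

The proof of Theorem~\ref{thm:main} occupies Sections~\ref{sec:words}--\ref{sec:analysis}. We write $\fG$ for the class of ImGs under consideration, with or without the symmetry restriction. The letter $c$ denotes positive constants that are uniform over $\fG$.

\subsection{Matrices that the network can apply}
\label{sec:words}

A \emph{family} assigns a real matrix to each ImG of $\fG$, or to each labelled ImG. Its norm is the supremum of the spectral norms. Stacked DGU signals are always ordered DGU by DGU. A family is \emph{local} if it is block diagonal and its $i$-th block is a fixed matrix function of $(\theta_i,p_i)$, continuous in $\theta_i$. Define
\[
M_k=CA^kB,\qquad G_k=CA^kC^T,\qquad k\ge0.
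\]
A \emph{word} of length $\ell\ge0$ is a product
\begin{equation}\label{eq:word}
D_\ell M_{k_\ell}D_{\ell-1}\cdots D_1M_{k_1}D_0
\end{equation}
with local $D_0,\dots,D_\ell$. Words are what the DGUs will implement. Optimal control also involves transposes, so we let $\fA$ be the closed linear span, taken separately for each block size, of the products of $G_k$, $G_k^T$ and label-independent local families. It is closed under products and transposition. Since $B=C^TD$ with $D$ local, it contains every $M_k$.

\begin{prop}\label{prop:words}
Let $W\in\fA$ and $\eta>0$. For every sufficiently large $r$ there is a finite sum of words within distance $\eta$ of $W$ on all $r$-labelled ImGs of $\fG$. Under the symmetry restriction, the words can be chosen independent of the labels.
\end{prop}

\begin{proof}
The asserted property passes to sums, products and norm limits. It is therefore enough to prove it for $G_k$ and $G_k^T$.

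\emph{Reduction to voltages.} Let $E_V,E_I,E_v$ be the coordinate injections of the DGU voltages, filter currents and integrator states. Write $C_t,L_t,R_t,k_t$ for the local families formed by the scalars $C_{ti},L_{ti},R_{ti},k_i$, and put $D=\omega_0I_N\otimes J-R_tL_t^{-1}$. From \eqref{eq:model},
\begin{gather*}
E_I=BL_t,\qquad AE_I=E_Vk_tC_t^{-1}+E_ID,\qquad AE_v=0,\\
E_I^TA=-k_tL_t^{-1}E_V^T+DE_I^T,\qquad E_v^TA=-E_V^T .
\end{gather*}
Solving the first line for $E_V$ shows that $G_k$ is a sum of label-independent words. So is its sub-block $Z_k=E_V^TA^kE_V$. The two lines together show that $G_k$ is a sum of local families and of terms $D'Z_jD''$, with $j\le k$ and $D',D''$ local, all independent of the labels. It remains to treat $Z_k^T$.

\emph{Symmetric loads.} For large $s$ we have $Z(s):=\sum_kZ_ks^{-k-1}=\YY(s)^{-1}C_t$. Here $\YY$ is the Schur complement on $\DD$ of the nodal admittance matrix for $u=0$. Loads at DGU buses affect only the diagonal blocks of $\YY$. Without them, the nodal matrix is a symmetric matrix over the commutative algebra generated by $I$ and $J$, and Schur complements preserve this form. Hence the $2\times2$ blocks satisfy $\YY_{ij}=\YY_{ji}$. Transposing $\YY$ thus amounts to transposing each block:
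\[
\YY^T=\sum_{m,m'=1}^2(I_N\otimes\mathbf e_m\mathbf e_{m'}^T)\,\YY\,(I_N\otimes\mathbf e_m\mathbf e_{m'}^T).
\]
Since $Z_0=I$, the Laurent coefficients of $\YY=C_tZ^{-1}$ at infinity are sums of label-independent words. The same follows for $\YY^T=sC_t+O(1)$, and then for $Z^T=C_t(\YY^T)^{-1}$.

\emph{General loads.} Fix $r\ge k$, and let $\fB$ be the closed span of the words on $r$-labelled ImGs. Call an $N\times N$ family \emph{short} if its entries vanish for pairs of DGUs at distance greater than $r/2$. Let $\Pi_p$ be the diagonal projection on the DGUs with label $p$. For short $X,X',X''\in\fB$, the family
\[
\{X,X',X''\}=\sum_{p,p'}\Pi_pX\Pi_{p'}X'\Pi_pX''\Pi_{p'}
\]
belongs to $\fB$, and
\begin{equation}\label{eq:triple}
\{X,X',X''\}_{ij}=X_{ij}X'_{ji}X''_{ij}.
\end{equation}
Indeed, in a nonzero term $X_{ij'}X'_{j'i'}X''_{i'j}$ the DGUs $i,i'$ have equal labels and distance at most $r$, so $i'=i$. Likewise $j'=j$.

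Let $U_\ell$ be the $0$--$1$ matrix that marks the pairs of DGUs at distance at most $\ell$. We show by induction that $U_\ell\in\fB$ for $\ell\le r/2$, starting from $U_0=I$. Crossing a line takes two applications of $A$. Therefore $(Z_m)_{ij}=0$ if the distance between $i$ and $j$ exceeds $m/2$. If the distance equals $\ell\ge1$, then
\[
C_{ti}(Z_{2\ell})_{ij}=S_{ij}I_2,\qquad
S_{ij}=\sum_{\text{shortest paths}}\ \prod_{\text{lines}}\frac1L\ \prod_{\text{interior buses}}\frac1{C_t}.
\]
No cancellation occurs, and $S_{ij}=S_{ji}\in[a^{-2\ell},a^{3\ell}]$. Set $S_{ij}=0$ for all other pairs. If $X$ collects the upper left entries of the blocks of $C_tZ_{2\ell}$, then $S=X-\{X,U_{\ell-1},U_{\ell-1}\}\in\fB$. By \eqref{eq:triple}, all odd entrywise powers of $S$ are in $\fB$. Odd polynomials approximate $1$ uniformly on $[a^{-2\ell},a^{3\ell}]$. As $S$ has at most $a^\ell$ nonzero entries in each row and column, the resulting approximations of $U_\ell-U_{\ell-1}$ converge in norm. This completes the induction.

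Finally, with $U=U_{\lfloor r/2\rfloor}$, every short $X\in\fB$ satisfies $X^T=\{U,X,U\}\in\fB$. Applying this to the four scalar components of $Z_k$ gives $Z_k^T\in\fB$.
\end{proof}

\subsection{A nearly optimal controller expressed through Markov parameters}
\label{sec:reference}

Let $X$ and $Y$ be the stabilizing solutions of
\begin{equation}\label{eq:are}
A^TX+XA-XBB^TX+C^TC=0,\qquad AY+YA^T-YC^TCY+C^TC=0.
\end{equation}
They exist because $\mu>0$ and the range of $B$ lies in that of $C^T$. Put
\[
F=-B^TX,\qquad H=-YC^T,\qquad A_F=A+BF,\qquad A_H=A+HC .
\]
Let $\LL$ and $\RR$ be the closed spans of the families $WCA^k$ and $A^kC^TW$ respectively, with $W\in\fA$ and $k\ge0$. Note that $\LL\RR\subset\fA$, $C\in\LL$, and $B,C^T\in\RR$.

We use two classical facts. The first is the theorem of Allan and Shubin \cite{Allan,Shubin}: a holomorphic function on a disc, whose values are surjective bounded operators between two Hilbert spaces, has a holomorphic right inverse. The second is a quantitative form of Datko's lemma \cite{Datko}.

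\begin{lem}\label{lem:datko}
Let $\|\mathcal A(t)\|\le c$, and suppose that $\int_{t_0}^\infty|x|^2\le c|x(t_0)|^2$ for all $t_0$ and all solutions of $\dot x=\mathcal A(t)x$. Then $|x(t)|^2\le2c^2e^{-(t-t_0)/c}|x(t_0)|^2$ for $t\ge t_0$.
\end{lem}

\begin{proof}
The function $g(t)=\int_t^\infty|x|^2$ satisfies $|x|^2/(2c)\le g\le c|x|^2$ and $\dot g\le-g/c$.
\end{proof}

\begin{prop}\label{prop:riccati}
One has $\|e^{A_Ft}\|+\|e^{A_Ht}\|\le ce^{-t/c}$ on $\fG$. Moreover, $F\in\LL$ and $H\in\RR$.
\end{prop}

\begin{proof}
Take the Hilbert direct sum over $\fG$ of the functions $(s+1)^{-1}[sI-A\ \ B]$. It is an affine function of $\lambda=(1-s)/(1+s)$. Since $\mu\ge\mu_0$, it is surjective for $|\lambda|\le1$, including $\lambda=-1$, where it equals $[I\ \ 0]$. It is therefore surjective on a slightly larger disc and has a holomorphic right inverse there. Taking diagonal blocks, we obtain for each ImG functions $S_1,S_2$, with $H^\infty$ norms at most $c$, such that
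\[
(sI-A)S_1+BS_2=(s+1)I .
\]
The functions $S_1x(0)/(s+1)$ and $-S_2x(0)/(s+1)$ are the Laplace transforms of a state and input trajectory from $x(0)$, with $L^2$ norm at most $c|x(0)|$. The same holds for its real part. Since $x(0)^TXx(0)$ is the minimum of $\int_0^\infty(|Cx|^2+|u|^2)$, we get $\|X\|\le c$.

The same construction for $(A^T,C^T)$ gives $S_3(sI-A)+S_4C=(s+1)I$, with $H^\infty$ norms at most $c$. Solutions of $\dot x=Ax+Bu$ thus satisfy $\hat x=(s+1)^{-1}[S_3(x(0)+B\hat u)+S_4C\hat x]$. By causality, for all $T$,
\begin{equation}\label{eq:detect}
\int_0^T|x|^2\le c|x(0)|^2+c\int_0^T(|Cx|^2+|u|^2).
\end{equation}
Taking $u=Fx$ and using Lemma~\ref{lem:datko} proves the bound on $e^{A_Ft}$.

Let $X_T$ be the optimal cost matrix on the horizon $[0,T]$. It satisfies $0\le X_T\le X$ and
\begin{equation}\label{eq:dre}
\frac{d}{dT}X_T=A^TX_T+X_TA-X_TBB^TX_T+C^TC,\qquad X_0=0.
\end{equation}
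By \eqref{eq:detect}, an optimal trajectory on $[0,T]$ has $|x(\tau)|^2\le c|x(0)|^2/T$ at some time $\tau\le T$. Switching to $u=Fx$ at that time shows that $X\le X_T+(c/T)I$. Hence $X_T\to X$ uniformly on $\fG$.

Let $\mathcal X$ be the closed span of the families $P_1^TP_2$ with $P_1,P_2\in\LL$. It is closed under transposition. Also $B^T\mathcal X\subset\LL$, because $(P_1B)^T\in\fA$. The right-hand side of \eqref{eq:dre} is therefore a polynomial map of the Banach space $\mathcal X$ into itself. Its solution in $\mathcal X$ agrees with $X_T$ on each ImG. It is thus bounded, and exists for all $T$. It follows that $X\in\mathcal X$ and $F\in\LL$.

For $Y$, repeat the argument with $(A,B,C)$ replaced by $(A^T,C^T,C)$. This triple has margin at least $\mu_0/a$, since $B=C^TD$ with $\|D\|\le a$. The space $\fA$ is unchanged and $\LL$ becomes $\RR^T$.
\end{proof}

Let $\fF$ be the closed span, in the supremum over $\fG$ of the $H^\infty$ norm, of the families $g(s)W$, where $W\in\fA$ and $g$ is a stable, strictly proper, real-rational scalar function. It is closed under products. We claim that
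\begin{equation}\label{eq:inF}
P(sI-A_*)^{-1}P'\in\fF\qquad\text{for }P\in\LL,\ P'\in\RR,\ A_*\in\{A_F,A_H\}.
\end{equation}
Indeed, $\LL A_*\subset\LL$ by Proposition~\ref{prop:riccati}. So $t\mapsto Pe^{A_*t}P'$ is a continuous, exponentially decaying function with values in $\fA$. It is an $L^1$ limit of finite sums of terms $h(t)W$. The scalar $h$ can be taken to be a polynomial times $e^{-t}$, since such functions are dense in $L^1(0,\infty)$. Taking Laplace transforms proves \eqref{eq:inF}.

\begin{prop}\label{prop:reference}
There are $\KK\in\fF$ and $\gamma\ge1$ such that, for every ImG in $\fG$, the loop formed by \eqref{eq:plant} and
\begin{equation}\label{eq:refloop}
u=\KK(s)\matr{u\\y}+e
\end{equation}
is stable and has cost $\JJ_{\mathrm{ref}}\le\JJ^*+\varepsilon/2$ when $e=0$. If $\KK$ is at rest at time $t_0$, the $L^2$ norms on any interval $[t_0,T]$ satisfy
\begin{equation}\label{eq:refgain}
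\|x\|+\|u\|\le\gamma\big(\|w\|+\|n\|+\|e\|+|x(t_0)|\big).
\end{equation}
\end{prop}

\begin{proof}
By the Youla parametrization \cite{ZDG}, the stabilizing LTI controllers are
\[
\dot x_o=A_Hx_o+Bu-Hy,\qquad u=Fx_o+Q(s)(y-Cx_o),
\]
with $Q$ stable, proper and real-rational. The map from $(d,n)$ to $z$ is $T_1+T_2QT_3$, where
\begin{gather*}
T_2=\matr{C\\F}(sI-A_F)^{-1}B+\matr{0\\I},\qquad T_3=C(sI-A_H)^{-1}\matr{C^T&H}+\matr{0&I},\\
T_1=\matr{C\\F}(sI-A_F)^{-1}\matr{C^T&0}-T_2F(sI-A_H)^{-1}\matr{C^T&H}.
\end{gather*}
Equations \eqref{eq:are} give $T_2^*T_2=I$ and $T_3T_3^*=I$ on the imaginary axis. Put $R=T_2^*T_1T_3^*$ and $\|T\|_\Phi^2=N^{-1}\int\operatorname{tr}(T^*T)(\jj\omega)\,\Phi(\omega)\,d\omega$. Then
\[
\JJ=\|T_1\|_\Phi^2-\|R\|_\Phi^2+\|R+Q\|_\Phi^2 .
\]
Consider the real Hilbert space of scalar functions in $L^2(\Phi)$ with $g(-\jj\omega)=\overline{g(\jj\omega)}$. Let $\Pi$ be the orthogonal projection on the closure of the stable, strictly proper, real-rational functions. By dominated convergence, this closure contains the proper ones too. Applying $\Pi$ entrywise,
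\[
\JJ-\JJ^*=\|Q+\Pi R\|_\Phi^2 .
\]

By \eqref{eq:inF}, and because $\fA$ is closed under transposition, $R$ is a limit, uniform in $\omega$ and over $\fG$, of finite sums $R'=\sum_lg_lW_l$. Here $W_l\in\fA$, and the scalar real-rational functions $g_l$ are bounded on the axis and independent of the ImG. Choose stable, strictly proper $q_l$ close to $-\Pi g_l$, and set $Q=\sum_lq_lW_l\in\fF$. These matrices have $2N$ rows, so
\[
\|Q+\Pi R\|_\Phi\le\sqrt2\sum_l\|q_l+\Pi g_l\|_{L^2(\Phi)}\|W_l\|+\sqrt2\sup_\omega\|R-R'\| .
\]
Choosing first $R'$ and then the $q_l$ gives $\JJ-\JJ^*\le\varepsilon/2$ on all of $\fG$.

This controller has the form \eqref{eq:refloop} with
\[
\KK=(F-QC)(sI-A_H)^{-1}\matr{B&-H}+\matr{0&Q}\in\fF .
\]
With $\tilde x=x-x_o$, the loop is the cascade
\[
\dot{\tilde x}=A_H\tilde x+w+Hn,\qquad u-Fx=Q(C\tilde x+n)-F\tilde x+e,\qquad \dot x=A_Fx+B(u-Fx)+w.
\]
Inequality \eqref{eq:refgain} now follows from Proposition~\ref{prop:riccati}.
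\end{proof}

\subsection{Design algorithm for the local controllers}
\label{sec:algorithm}

Let $\eta>0$. By Proposition~\ref{prop:words}, there are $r$, finitely many words $W_l$ of lengths $\ell_l$, and stable, strictly proper scalar functions $g_l$, such that
\begin{equation}\label{eq:Ktilde}
\tilde\KK=\sum_lg_l(s)W_l,\qquad\|\tilde\KK-\KK\|<\eta
\end{equation}
uniformly over the $r$-labelled ImGs. Let $K$ bound the indices of all $M_k$ in these words, and put
\[
q=2K+3,\qquad f(s)=(s+1)^{-q}.
\]
Multiplying a strictly proper $g_l$ by a fixed power of $\lambda/(s+\lambda)$ changes it arbitrarily little in $H^\infty$ when $\lambda$ is large. We may thus assume that $g_l=f^{2\ell_l+1}h_l$, with $h_l$ stable and strictly proper.

Each occurrence of a Markov parameter in \eqref{eq:Ktilde} is assigned its own \emph{channel} $b$. Choose pairwise disjoint sets $\mathcal S_b$ of $K+1$ positive integers, and let
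\[
\varphi_b(\tau)=\sum_{\nu\in\mathcal S_b}\cos\nu\tau .
\]
Denote by $\varphi_b^{[m]}$ the periodic $m$-fold antiderivative with zero mean. Its Fourier coefficient at $\nu\in\mathcal S_b$ is $(\jj\nu)^{-m}/2$. By the Vandermonde determinant, $\varphi_b^{[1]},\dots,\varphi_b^{[K+1]}$ are linearly independent. Let $\psi_{b,0},\dots,\psi_{b,K}$ be the dual basis in their real span. Since the sets $\mathcal S_b$ are disjoint,
\begin{equation}\label{eq:dual}
\frac1{2\pi}\int_0^{2\pi}\psi_{b,m}\,\varphi_{b'}^{[m'+1]}\,d\tau=\delta_{bb'}\delta_{mm'},\qquad0\le m,m'\le K .
\end{equation}

The controller has an internal signal $u_s$ and one branch for each term of \eqref{eq:Ktilde}. Branch $l$ filters $(u_s,y)$ by $h_l$. It then applies the factors of the word \eqref{eq:word} in order, with each $M_k$ replaced by its channel. Let $\zeta_b$ be the input of channel $b$, and let $\zeta_0$ be the sum of the outputs of all branches. The converter voltages are
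\begin{equation}\label{eq:transmit}
u=u_s+\Omega^{-1}\sum_b\varphi_b(\Omega t)\,f(s)\zeta_b,\qquad u_s=f(s)\zeta_0 .
\end{equation}
The output of a channel $b$ that replaces $M_k$ is
\begin{equation}\label{eq:receive}
\rho_b=\sum_{m=0}^k\binom km\Omega^{m+2}\,s^{k-m}f(s)\big[\psi_{b,m}(\Omega t)\,y\big].
\end{equation}
Here $s$ stands for $d/dt$, and each filter is implemented by a stable realization. Only scalar filters, scalar periodic gains and local matrices occur. The scheme therefore splits into $N$ controllers $\CC(\theta_i,p_i)$, whose order and coefficient bounds do not depend on the ImG. Algorithm~\ref{alg:design} records the order of the choices.

\begin{algorithm}[!htb]
\caption{Design of $\CC(\theta,p)$, performed once for the whole class}
\label{alg:design}
\textbf{Input:} $a$, $\omega_0$, $\mu_0$, $\Phi$, $\varepsilon$.\\
\textbf{Output:} the radius $r$ and the controller $\CC(\theta,p)$.
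\begin{enumerate}[(A)]
\item Take $\KK$ and $\gamma$ from Proposition~\ref{prop:reference}. Choose $\eta\le1/(4\gamma)$, small in terms of $\gamma$ and $\varepsilon$.
\item Choose $r$ and the words in \eqref{eq:Ktilde}, then $K$, $f$ and the filters $h_l$.
\item Choose the carriers $\varphi_b$ and $\psi_{b,m}$.
\item Choose a sufficiently large multiple $\Omega$ of $\omega_0$ and form \eqref{eq:transmit}--\eqref{eq:receive}.
\end{enumerate}
\end{algorithm}

\subsection{Closed-loop analysis}
\label{sec:analysis}

From now on $c$ may depend on Steps (A)--(C), but not on $\Omega\ge1$. Constants $c_\Omega$ may also depend on $\Omega$. Neither depends on the ImG or its labelling. We estimate signals in two settings at once.
\begin{itemize}
\item \emph{Transient:} the norm is that of $L^2[t_0,T]$, and the closed loop starts from an arbitrary state $x_{\mathrm{cl}}(t_0)$.
\item \emph{Steady state:} $(w,n)$ is a constant vector times $e^{\jj\omega t}$, every signal is $e^{\jj\omega t}$ times a function of period $2\pi/\Omega$, and the norm is the rms value. This setting is used only after stability has been proved.
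\end{itemize}

\begin{lem}\label{lem:mix}
Let $\chi$ be a fixed trigonometric polynomial with zero mean. Let $H_1,H_2$ be stable rational matrices with $\|H_i(\jj\omega)\|\le c(1+|\omega|)^{-m}$. Then the operator $H_1\,\chi(\Omega t)\,H_2$ has gain at most $c\,\Omega^{-m}$, both from rest on $[t_0,T]$ and in steady state.
\end{lem}

\begin{proof}
It is enough to consider $\chi(\tau)=e^{\jj\nu\tau}$ with $\nu\ne0$. The operator multiplies by $H_1(\jj\omega+\jj\nu\Omega)H_2(\jj\omega)$ and shifts the frequency. One of $|\omega|$ and $|\omega+\nu\Omega|$ is at least $\Omega/2$. Parseval's identity gives the bound on $L^2(\Rset)$ and in steady state. Causality gives it on $[t_0,T]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\Delta=\|w\|+\|n\|$ and
\begin{equation}\label{eq:E}
E=\begin{cases}
c_\Omega\big(\Delta+|x_{\mathrm{cl}}(t_0)|\big)&\text{in the transient setting},\\
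c\,\Omega^{-1}\Delta&\text{in steady state with }|\omega|\le\Omega/2,\\
c\,\Omega^{K+2}\Delta&\text{in steady state with }|\omega|>\Omega/2.
\end{cases}
\end{equation}
All filters below are stable and proper. In the transient setting, nonzero initial conditions add exponentially decaying terms of norm at most $c_\Omega|x_{\mathrm{cl}}(t_0)|$ to the identities that follow. We include these terms in $E$.

\emph{Step 1: separating the carriers.} Define
\begin{align*}
x_f&=\sum_b\sum_{m=0}^K\Omega^{-m-2}\varphi_b^{[m+1]}(\Omega t)\,(A-sI)^mBf\zeta_b,\\
w_f&=\sum_b\Omega^{-K-2}\varphi_b^{[K+1]}(\Omega t)\,(A-sI)^{K+1}Bf\zeta_b .
\end{align*}
On differentiating $x_f$ the sum telescopes, giving $\dot x_f-Ax_f=B(u-u_s)-w_f$. Thus $x_s=x-x_f$ and $y_s=y-Cx_f$ satisfy
\begin{equation}\label{eq:slow}
\dot x_s=Ax_s+Bu_s+w+w_f,\qquad y_s=Cx_s+n .
\end{equation}
If $\zeta$ stacks $\zeta_0$ and all $\zeta_b$, then
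\begin{equation}\label{eq:fast}
\|x_f\|+\|u-u_s\|\le c\,\Omega^{-1}\|\zeta\|+E,\qquad\|w_f\|\le c\,\Omega^{-K-2}\|\zeta\|+E .
\end{equation}
In steady state, \eqref{eq:fast} holds without the terms $E$.

\emph{Step 2: each channel applies its Markov parameter.} For a channel $b$ that replaces $M_k$, let $e_b=\rho_b-f^2M_k\zeta_b$. We claim that
\begin{equation}\label{eq:channel}
\|e_b\|\le c\,\Omega^{-1}\big(\|\zeta\|+\|x_s\|\big)+E .
\end{equation}
Insert $y=Cx_f+Cx_s+n$ in \eqref{eq:receive}. In the contribution of $Cx_f$, split each product $\psi_{b,m}\varphi_{b'}^{[m'+1]}$ into its mean and a zero-mean part. By \eqref{eq:dual}, the means contribute exactly
\[
f^2\,C\sum_{m=0}^k\binom km s^{k-m}(A-sI)^mB\,\zeta_b=f^2M_k\zeta_b .
\]
Each zero-mean part carries a factor $\Omega^{m-m'}\le\Omega^K$ and lies between two filters of relative degree at least $q-K=K+3$. By Lemma~\ref{lem:mix}, these parts contribute at most $c\,\Omega^{-3}\|\zeta\|$.

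Since $A$ may be unstable, we do not solve \eqref{eq:slow} for $x_s$. Instead, we write it as $(s+1)x_s=(A+I)x_s+Bf\zeta_0+w+w_f$ and iterate $q$ times:
\[
x_s=(A+I)^qfx_s+\Sigma(s)\big(Bf\zeta_0+w_f+w\big),\qquad\Sigma(s)=\sum_{i=1}^q\frac{(A+I)^{i-1}}{(s+1)^i}.
\]
In \eqref{eq:receive}, the coefficient $\Omega^{m+2}$ is at most $\Omega^{K+2}$, and $\psi_{b,m}$ has zero mean. Lemma~\ref{lem:mix} with exponent $K+3$ bounds the terms in $fx_s$ and $f\zeta_0$ by $c\,\Omega^{-1}(\|x_s\|+\|\zeta\|)$. With exponent $1$, it bounds the term in $w_f$ by $c\,\Omega^{K+1}\|w_f\|$, which is at most $c\,\Omega^{-1}\|\zeta\|+E$.

What remains is the receiver \eqref{eq:receive} applied to $C\Sigma w+n$. Its norm is at most $c\,\Omega^{K+2}\Delta$. In steady state with $|\omega|\le\Omega/2$, multiplication by $\psi_{b,m}$ moves this signal to frequencies of modulus at least $\Omega/2$. There the filter has gain at most $c\,\Omega^{-K-3}$, so the bound improves to $c\,\Omega^{-1}\Delta$. This proves \eqref{eq:channel}.

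\emph{Step 3: comparison with the reference loop.} Substitute $\rho_b=f^2M_k\zeta_b+e_b$ for every channel. Each branch becomes a finite cascade of stable LTI systems, with the $e_b$ as additional inputs. Since $g_l=f^{2\ell_l+1}h_l$,
\[
\|\zeta\|\le c\Big(\|u_s\|+\|y\|+\sum_b\|e_b\|\Big)+E,\qquad
\Big\|u_s-\tilde\KK\matr{u_s\\y}\Big\|\le c\sum_b\|e_b\|+E .
\]
Let $\Lambda=\|x_s\|+\|u_s\|+\|n\|$. For large $\Omega$, the first inequality together with \eqref{eq:fast} and \eqref{eq:channel} gives $\|\zeta\|\le c(\Lambda+E)$. Define $e=u_s-\KK\left[\begin{smallmatrix}u_s\\y_s\end{smallmatrix}\right]$. The second inequality and \eqref{eq:Ktilde} then give
\begin{equation}\label{eq:small}
\|e\|+\|w_f\|\le(\eta+c\,\Omega^{-1})\Lambda+cE .
\end{equation}
By \eqref{eq:slow}, the pair $(x_s,u_s)$ is a trajectory of the reference loop of Proposition~\ref{prop:reference}, with inputs $w+w_f$, $n$ and $e$. That loop is stable and time-invariant, so \eqref{eq:refgain} holds in steady state too, without the initial term. Hence
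\[
\Lambda\le(\gamma+1)\Delta+\gamma(\eta+c\,\Omega^{-1})\Lambda+cE .
\]
All norms are finite, and $\gamma(\eta+c\,\Omega^{-1})\le1/2$ for large $\Omega$. Therefore
\begin{equation}\label{eq:Lambda}
\Lambda\le2(\gamma+1)\Delta+cE .
\end{equation}

\emph{Step 4: stability.} Fix any sufficiently large $\Omega$, and take $w=0$ and $n=0$ in the transient setting. By \eqref{eq:Lambda} and the preceding bounds, the norms of $x$, $u_s$ and $\zeta$ are at most $c_\Omega|x_{\mathrm{cl}}(t_0)|$, for all $t_0$ and $T$. The same holds for the controller states, which belong to stable filters driven by these signals through bounded gains. The closed-loop matrix is bounded by $c_\Omega$. Lemma~\ref{lem:datko} gives the exponential estimate in (i). The bound on $\Gamma$ follows, since the closed-loop input and output matrices are bounded by $c_\Omega$ as well.

\emph{Step 5: performance.} In steady state, let $(x^\circ,u^\circ)$ be the response of the reference loop to $(w,n)$ with $e=0$. Apply \eqref{eq:refgain} to $(x_s-x^\circ,u_s-u^\circ)$, and use \eqref{eq:fast}, \eqref{eq:small} and \eqref{eq:Lambda}. This gives
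\begin{equation}\label{eq:deviation}
\|x-x^\circ\|+\|u-u^\circ\|\le\big(2\gamma(\gamma+1)\eta+c\,\Omega^{-1}\big)\Delta+cE .
\end{equation}
The inputs in \eqref{eq:cost} have $\Delta=1$. By Minkowski's inequality and \eqref{eq:E},
\[
\sqrt\JJ\le\sqrt{\JJ_{\mathrm{ref}}}+2\sqrt{12}\,\gamma(\gamma+1)\eta+c\,\Omega^{-1}+c\,\Omega^{K+2}\Big(\int_{|\omega|>\Omega/2}\Phi\Big)^{1/2}.
\]
The last two terms tend to zero as $\Omega\to\infty$, because $\Phi$ has a finite moment of order $2K+4$. Moreover $\JJ_{\mathrm{ref}}\le12\gamma^2$, and $\gamma$ does not depend on $\eta$. Choosing first $\eta$ and then $\Omega$ yields $\JJ\le\JJ_{\mathrm{ref}}+\varepsilon/2$ on all of $\fG$. This proves (ii).

For constant $w$ and $n=0$, the state converges to a periodic solution. Averaging \eqref{eq:int} over a period shows that the mean of $V_i$ is $V_{\mathrm{ref},i}$. In the reference loop the steady state is constant, so its DGU voltages equal $V_{\mathrm{ref}}$. Inequality \eqref{eq:deviation} at $\omega=0$ proves (iii), for small $\eta$ and large $\Omega$.

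Labels enter only through the words in \eqref{eq:Ktilde}. The last assertion of the theorem thus follows from that of Proposition~\ref{prop:words}.
\end{proof}

\begin{rmk}
Theorem~\ref{thm:main} is an existence result. The order of $\CC$, the frequency $\Omega$ and the constant $c_0$ are independent of the ImG, but we have no numerical bounds for them, and they may grow quickly as $\varepsilon$ or $\mu_0$ decreases. In particular, the gain from noise near the carrier frequencies may be large. This is why (ii) requires a rapidly decaying spectrum. The proof assumes a common clock and the validity of \eqref{eq:model} at the carrier frequencies. Where they apply, the designs in \cite{Tucci,Watson} are far simpler and need no bounds on the lines.
\end{rmk}

\subsection{Plug-and-Play operations}

Consider an operation after which the ImG still satisfies Assumption~\ref{ass:bounds} and $\mu\ge\mu_0$. If the controller was designed under the symmetry restriction and this restriction still holds, no existing controller is modified. For general loads the rules are as follows.

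\paragraph{Plugging-in operation}
Let a bus be added together with its lines. If two DGUs are brought within distance $r$ of each other, they are joined by a path of length at most $r$ through the new bus. It is therefore enough to relabel greedily the DGUs within distance $r$ of that bus. There are fewer than $a^{r+1}$ of them, and they need no electrical data about one another.

\paragraph{Unplugging operation}
Removing a DGU, a bus or a line does not decrease distances, and changing a load does not affect them. The labelling remains valid, and no controller is modified.

\begin{rmk}
We do not provide a local test for $\mu\ge\mu_0$. In the setting of Remark~\ref{rmk:source} none is needed. In general, an operation that violates this condition produces an ImG on which every linear controller has gain above $1/\mu_0$, by Proposition~\ref{prop:necessary}.
\end{rmk}

\section{A scenario in which time-invariant control fails}
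\label{sec:scenario}

We now show that periodicity cannot be removed from Corollary~\ref{cor:equiv}. The argument is related to the lower bounds for vehicle strings in \cite{Middleton}, in that an analytic constraint accumulates along a chain.

Consider the radial ImG with buses $h_1,1,h_2,2,\dots,h_N,N$ in this order. The buses $1,\dots,N$ host DGUs and no loads, and the $h_i$ are load buses. All capacitances and all $R_{ti},L_{ti},k_i$ equal $1$. The line from $h_i$ to $i$ has $R=L=1$, and the line from $h_{i+1}$ to $i$ has $R=L=2$. Put
\[
Y_\ell(s)=\big((s+1)I-\omega_0J\big)^{-1},\qquad P_i(s)=sI-\omega_0J+m_iY_\ell(s),
\]
where $m_1=1$ and $m_i=3/2$ for $i>1$. For real $s\ge0$, the symmetric part of $P_i(s)$ is positive definite. The load at $h_i$ is
\begin{equation}\label{eq:badload}
\dot\xi_i=\xi_i+V_{h_i},\qquad I_{Lh_i}=-P_i(2)\,\xi_i .
\end{equation}
It is $dq$-symmetric, and Assumption~\ref{ass:bounds} holds with $a$ depending only on $\omega_0$.

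\begin{thm}\label{thm:lti}
The margins of these ImGs are bounded away from zero uniformly in $N$. Hence one periodic controller, identical at all DGUs, stabilizes them with uniformly bounded gain. On the other hand, every stabilizing collection of decentralized LTI controllers, of any finite orders and designed with any information, has
\[
\Gamma\ge6\,(3/2)^N .
\]
\end{thm}

\begin{proof}
The margin is estimated in Appendix~\ref{app:margin}, and the second assertion follows from Theorem~\ref{thm:main}.

Fix stabilizing decentralized LTI controllers. Let a scalar disturbance enter the equation of $V_{h_1}$ along a real unit vector $\mathbf e$, and identify each signal with its transfer function from this disturbance. All these functions are analytic for $\re s\ge0$. With $V_0=0$, they satisfy
\begin{equation}\label{eq:kcl}
P_i(s)V_{h_i}-P_i(2)\xi_i=Y_\ell(s)\big(V_i+\tfrac12V_{i-1}\big)+\delta_{i1}\mathbf e,\qquad V_{h_i}=(s-1)\xi_i .
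\end{equation}
At $s=2$ the left-hand side of the first equation vanishes. Thus $V_1(2)=-Y_\ell(2)^{-1}\mathbf e$ and $V_i(2)=-V_{i-1}(2)/2$ for $i>1$. Consequently
\begin{equation}\label{eq:at2}
|V_N(2)|\ge3\cdot2^{1-N}.
\end{equation}

Next we show that $V_N$ has a zero of order at least $N$ at $s=1$. Call \emph{cell} $i$ the system formed by DGU $i$, its controller and its lines. Its only inputs are the voltages of the adjacent load buses, because the controllers are decentralized. The number $1$ is not an eigenvalue of a cell. Otherwise, take an eigenvector, set all $V_{h_j}$ and the states of all other cells to zero, and choose the adjacent load states so as to absorb the line currents. This is possible since $P_j(2)$ is invertible. By \eqref{eq:badload}, the result is a closed-loop eigenvector with eigenvalue $1$, contradicting stability.

Near $s=1$, the state of each cell is therefore a linear function of the adjacent $V_{h_j}$ with analytic coefficients. Stack the $V_{h_i}$ in $V_h$. Equations \eqref{eq:kcl} take the form
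\[
V_h=(s-1)\big(T(s)V_h+\mathbf e'\big),
\]
where $T$ is block tridiagonal and analytic near $1$, and $\mathbf e'$ is supported in the first block. The Neumann series gives $V_{h_N}=O((s-1)^N)$. The only input of cell $N$ is $V_{h_N}$, so $V_N=O((s-1)^N)$.

The function $((s+1)/(s-1))^NV_N(s)$ is thus bounded and analytic in the right half-plane. On the imaginary axis its norm is at most $\Gamma$. The maximum principle at $s=2$ and \eqref{eq:at2} give $\Gamma\ge3^N\cdot3\cdot2^{1-N}$.
\end{proof}

\section{Conclusions}
\label{sec:concl}

For linear ImGs with bounded parameters and bus degrees, periodic PnP control can uniformly stabilize exactly the same sets of networks as centralized linear control with an exact model. For disturbances at the DGUs with a given rapidly decaying spectrum, it also approaches the centralized LTI optimum. No passivity of the loads is required, and retuning is either absent or limited to a bounded number of labels. Time-invariant decentralized controllers do not have this reach, however they are designed. It remains open to bound the controller order and the carrier frequency, to account for converter switching and clock errors, and to decide whether labels are necessary for general loads.

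\appendix
\section{Margin of the microgrids in Section~\ref{sec:scenario}}
\label{app:margin}

The matrix $A_0$ is block diagonal, with one block for each load bus together with its load and lines. Only two different blocks occur. A null vector of block $i$ has $\xi_i=-V_{h_i}$, and hence $(P_i(0)+P_i(2))V_{h_i}=0$. The symmetric part of this matrix is positive definite, so the null vector is zero. Therefore $(sI-A_0)^{-1}$ is bounded for $|s|\le s_0$, with $s_0>0$ and the bound independent of $N$. Proposition~\ref{prop:sufficient} covers these $s$, and the case $|s|\ge\|A\|+1$ is immediate.

Let now $\re s\ge0$ and $s_0\le|s|\le\|A\|+1$. On this set $Y_\ell$ and $Y_\ell^{-1}$ are uniformly bounded. Below, $O(m)$ refers to Euclidean norms of vectors stacked over $i$, with constants independent of $N$ and $s$. Terms with index $N+1$ are zero. Lines are oriented towards the DGUs. We use the fact that the map $(x_i)\mapsto(x_i+x_{i+1}/2)$ has an inverse of norm at most $2$.

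Suppose that $(sI-A)x=O(m)$ and $Cx=O(m)$. By the line equations, the currents entering DGU $i$ are $Y_\ell V_{h_i}$ and $Y_\ell V_{h_{i+1}}/2$, up to $O(m)$. The equations of the DGU voltages give $Y_\ell(V_{h_i}+V_{h_{i+1}}/2)=O(m)$. Hence $V_h$ and the line currents are $O(m)$. The equations of the load buses then give $P_i(2)\xi_i=O(m)$, and so $x=O(m)$.

Suppose next that $\lambda^*(sI-A)=O(m)$ and $\lambda^*B=O(m)$. As in the proof of Proposition~\ref{prop:sufficient}, $\lambda_I$ and $\lambda_V$ are $O(m)$. The columns of the integrators give $s\lambda_v^*=O(m)$, so $\lambda_v=O(m)$. The column of a line leaving $h_j$ gives $\lambda_{\mathrm{line}}^*=-\lambda_{h_j}^*Y_\ell+O(m)$. The columns of the DGU voltages then give $(\lambda_{h_i}+\lambda_{h_{i+1}}/2)^*Y_\ell=O(m)$. Hence $\lambda_h$ and $\lambda_{\mathrm{line}}$ are $O(m)$. Finally, the columns of the load-bus voltages give $\lambda_\xi=O(m)$. Thus $\lambda=O(m)$, and $\mu$ is bounded below independently of $N$.

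\begin{thebibliography}{99}

\bibitem{Riverso} S.~Riverso, F.~Sarzo, and G.~Ferrari-Trecate, ``Plug-and-play voltage and frequency control of islanded microgrids with meshed topology,'' arXiv:1405.2421, 2014.

\bibitem{Tucci} M.~Tucci and G.~Ferrari-Trecate, ``A scalable line-independent design algorithm for voltage and frequency control in AC islanded microgrids,'' arXiv:1703.02336, 2017.

\bibitem{Strehle} F.~Strehle et al., ``Passivity conditions for plug-and-play operation of nonlinear static AC loads,'' arXiv:2002.05057, 2020.

\bibitem{Watson} J.~Watson, Y.~Ojo, K.~Laib, and I.~Lestas, ``A scalable control design for grid-forming inverters in microgrids,'' arXiv:2012.11556, 2020.

\bibitem{Gorbunov} A.~Gorbunov, Y.~Chen, P.~Vorobev, J.~Ma, and G.~Verbic, ``Dynamic passivity multipliers for plug-and-play stability certificates of converter-dominated grids,'' arXiv:2602.09150, 2026.

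\bibitem{Hallinan} L.~Hallinan and I.~Lestas, ``Decentralised plug-and-play stability conditions for AC grids,'' Parts I and II, arXiv:2609.07315 and arXiv:2609.07331, 2026.

\bibitem{Anderson} B.~D.~O. Anderson and J.~B. Moore, ``Time-varying feedback laws for decentralized control,'' \emph{IEEE Trans. Automat. Control}, vol.~26, 1981.

\bibitem{KPT} P.~P. Khargonekar, K.~Poolla, and A.~Tannenbaum, ``Robust control of linear time-invariant plants using periodic compensation,'' \emph{IEEE Trans. Automat. Control}, vol.~30, 1985.

\bibitem{Miller} D.~E. Miller, ``Near optimal LQR performance for a compact set of plants,'' \emph{IEEE Trans. Automat. Control}, vol.~51, 2006.

\bibitem{MillerDavison} D.~E. Miller and E.~J. Davison, ``Near optimal LQR control in the decentralized setting,'' in \emph{Proc. 50th IEEE Conf. on Decision and Control}, 2011.

\bibitem{Ranganathan} T.~Ranganathan, ``Near optimal H-infinity performance in the decentralized setting,'' thesis, University of Waterloo, 2015.

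\bibitem{Taghavian} H.~Taghavian, F.~D\"orfler, and M.~Johansson, ``Optimal control of continuous-time symmetric systems with unknown dynamics and noisy measurements,'' arXiv:2403.13605, 2024.

\bibitem{Pates} R.~Pates, ``Passive and reciprocal networks: From simple models to simple optimal controllers,'' arXiv:2201.12228, 2022.

\bibitem{Motee} N.~Motee and A.~Jadbabaie, ``Optimal control of spatially distributed systems,'' \emph{IEEE Trans. Automat. Control}, vol.~53, 2008.

\bibitem{ZhouMatias} C.~Zhou and J.~Matias, ``Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis,'' arXiv:2610.11699, 2026.

\bibitem{Tuladhar} A.~Tuladhar, H.~Jin, T.~Unger, and K.~Mauch, ``Control of parallel inverters in distributed AC power systems with consideration of line impedance effect,'' \emph{IEEE Trans. Ind. Appl.}, vol.~36, 2000.

\bibitem{Allan} G.~R. Allan, ``Holomorphic vector-valued functions on a domain of holomorphy,'' \emph{J. London Math. Soc.}, vol.~42, 1967.

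\bibitem{Shubin} M.~A. Shubin, ``On holomorphic families of subspaces of a Banach space,'' \emph{Integral Equations Operator Theory}, vol.~2, 1979.

\bibitem{Datko} R.~Datko, ``Uniform asymptotic stability of evolutionary processes in a Banach space,'' \emph{SIAM J. Math. Anal.}, vol.~3, 1972.

\bibitem{ZDG} K.~Zhou, J.~C. Doyle, and K.~Glover, \emph{Robust and Optimal Control}. Prentice Hall, 1996.

\bibitem{Middleton} R.~H. Middleton and J.~H. Braslavsky, ``String instability in classes of linear time invariant formation control with limited communication range,'' \emph{IEEE Trans. Automat. Control}, vol.~55, 2010.

\end{thebibliography}

\end{document}
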